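# How Much Leakage Beyond the Posterior Quotient Must a Label-Only Editor Leave?

Claude

*Autonomous unpublished manuscript*

## Abstract

The class posterior is the coarsest summary of a frozen representation that keeps all label information, but an editor fitted to $n$ labelled examples does not know it. We ask how much more than the posterior such an editor must reveal, to Bayes-optimal auditors, about binary attributes that it never observes. Suppose the features have norm at most one, in any dimension and with any distribution, and the posterior is a softmax with bounded weights over a fixed number of classes. Consider an unknown list of $L$ attributes, fixed before the sample is drawn. At any fixed small task-loss budget, the minimax excess leakage is of order
$$\min\left\{\sqrt{(1+\log L)/n},\ n^{-1/4}\right\},$$
up to constants when $L\ge n$ and up to a factor $\sqrt{\log n}$ otherwise. The lower bound persists when every training example is annotated with every attribute. In this model, therefore, labels alone erase a prespecified attribute almost quadratically faster than they estimate the posterior, and annotations have essentially no minimax value. We also determine the label-only dependence on the budget, to the same logarithmic accuracy. The fast rate comes from an oracle inequality that does not need the softmax model. For two classes and a $\beta$-Hölder posterior on $[0,1]^d$ with $d>2\beta$, it gives the noiseless interpolation rate $n^{-\beta/d}$ up to a logarithm, and we prove a matching lower bound.

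## 1 Introduction

An embedding released for one task usually reveals attributes that the task does not require [Song and Shmatikov, 2020]. Even output logits can do so [Fedzechkina et al., 2026]. The standard remedy is to annotate an attribute and erase it [Ravfogel et al., 2020, Belrose et al., 2023]. Often, however, the owner of the features has only task labels, and does not know which attributes a later audit will examine.

Xiang and Zhou [2026] identified the population target in this regime. It is the *posterior quotient* $\eta(X)=P(Y\mid X)$, which can be recovered from every label-sufficient representation. They then estimate a linear surrogate, bound its subspace error, and measure leakage with held-out probes. As they point out, this leaves open what a stronger auditor could recover.

Small estimation error does not settle that question. If $X=(X_1,E)\in\{0,1\}^2$ and the label depends only on $X_1$, then $X_1+10^{-6}E$ is an excellent estimate of the sufficient coordinate, and it determines $E$. Adding noise repairs this discontinuity and bounds leakage by a multiple of the estimation error. For norm-bounded probes in unrestricted dimension, that error is $n^{-1/4}$.

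Our main observation is that erasure does not have to wait for estimation. An attribute such as image background exists before the training set is drawn. Estimation noise with mean zero is nearly orthogonal to it, even when that noise is large. What leaks is bias, together with any systematic variation in the *distribution* of the noise. We remove the first by deliberately under-regularizing. We remove the second by converting independent estimates into coin flips, whose laws depend only on their means.

We prove three groups of results.

1. **A minimax law.** For bounded features and bounded softmax posteriors, we find the optimal excess leakage as a function of the sample size, the task budget and the number of hidden attributes, up to $\sqrt{\log n}$ (Theorem 1). At a fixed budget, excess leakage $\epsilon$ on $L$ attributes needs $O(\epsilon^{-2}\log(L/\epsilon))$ labels. Protecting all attributes at once needs $\Theta(\epsilon^{-4})$.
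2. **The value of annotations.** In the same model and at a fixed budget, observing the attributes improves the minimax rate by at most $O(\sqrt{\log n})$, and by at most a constant when $L\ge n$ (Theorem 2).
3. **A general mechanism.** One streaming editor satisfies an oracle inequality for arbitrary distributions and bounded feature maps (Theorem 3). It is also optimal, up to a logarithm, for binary Hölder posteriors with $d>2\beta$ (Theorem 4).

The lower bounds apply to all editors, including nonlinear and randomized ones with arbitrary outputs.

## 2 Excess leakage in the label-only regime

Let $Y\in[K]$, $r:=K-1$ and $\eta(x):=P(Y\mid X=x)$. A *learner* receives $S$, which consists of $n$ i.i.d. copies of $(X,Y)$ and an independent random seed. It returns an *editor*, a Markov kernel $Q_S$ into a standard Borel space. A fresh example is released as $Z\sim Q_S(\cdot\mid X)$. The task loss is the increase in Bayes Brier risk,
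$$\mathrm{Loss}(Z):=\mathbb E\,\big|\eta(X)-\mathbb E[\eta(X)\mid Z,S]\big|^2 .$$

An *attribute* is any variable $E\in\{\pm1\}$ jointly distributed with $(X,Y)$. Its leakage is the accuracy of the best auditor,
$$\mathrm{Leak}_E(Z):=\max_\pi\ \mathbb P(\pi(Z)=E\mid S).$$
The auditor knows the population, the sample and the editor. An editor with zero task loss leaks at least $\mathrm{Leak}_E(\eta(X))$, so we use this as the benchmark. For a class $\mathcal P$ of laws of $(X,Y)$, define
$$\mathcal R(\mathcal P;n,\delta,L):=\inf\ \sup_{P\in\mathcal P}\ \sup_{E_1,\dots,E_L}\ \mathbb E_S\sup_{i\le L}\big[\mathrm{Leak}_{E_i}(Z)-\mathrm{Leak}_{E_i}(\eta(X))\big]_+ .$$
The infimum is over learners with $\mathrm{Loss}\le\delta$ throughout $\mathcal P$. The learner may know $L$, but nothing else about the list. The identity editor is always feasible, so $\mathcal R\le1/2$.

We allow countable lists, written $L=\infty$. Leakage is Lipschitz in $\mathbb E[E\mid X]$ for the separable norm $L^1(P_X)$. Hence $L=\infty$ covers all attributes, including those designed after inspecting the editor.

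Let $\mathcal P_{K,B}$ contain every law for which $X$ lies in the unit ball of $\ell^2$ and
$$\eta_y(x)/\eta_K(x)=e^{\langle w_y,x\rangle},\qquad \|w_y\|\le B,\quad y\in[r].$$
This is a well-specified linear probe on normalized embeddings of any dimension. An intercept can be included by appending a constant coordinate and rescaling.

**Theorem 1** (Minimax excess leakage)**.** *Fix $K\ge2$ and $B\ge2$. There are $c,C,\delta_0>0$, depending only on $K$ and $B$, such that for all $1\le L\le\infty$ and $n^{-1/2}\le\delta\le\delta_0$,*
$$c\sqrt{\frac{\min\{\sqrt n,\ \delta^{-1}+\delta^{-r/2}+\log L\}}{n\delta}}\ \le\ \mathcal R(\mathcal P_{K,B};n,\delta,L)\ \le\ C\sqrt{\frac{\min\{\sqrt n,\ \delta^{-1}\log n+\delta^{-r/2}+\log L\}}{n\delta}} .$$

Each term has a separate cause. The term $\delta^{-1}$ comes from bias, $\delta^{-r/2}$ counts the posterior values that the release must distinguish, and $\log L$ pays for selecting an attribute. The cap $\sqrt n$ corresponds to estimating the posterior and adding noise.

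For example, take $K\le3$. One hidden attribute leaks at rate $(n\delta^2)^{-1/2}$, up to the logarithm. The worst attribute for the fitted editor leaks at rate $(n\delta^2)^{-1/4}$.

Now define $\mathcal R^{\rm ann}$ in the same way, except that each training example also carries $E_1,\dots,E_L$. The budget must then hold for all joint laws. Clearly $\mathcal R^{\rm ann}\le\mathcal R$.

**Theorem 2** (Annotations do not improve the rate at a fixed budget, up to a logarithm)**.** *Under the assumptions of Theorem 1,*
$$\mathcal R^{\rm ann}(\mathcal P_{K,B};n,\delta,L)\ \ge\ c\min\left\{\sqrt{(1+\log L)/n},\ n^{-1/4}\right\}.$$
*Consequently, for fixed $K,B,\delta$, the ratio $\mathcal R/\mathcal R^{\rm ann}$ is $O(\sqrt{\log n})$ for all $L$, and $O(1)$ for $L\ge n$.*

Thus an editor can nearly match the annotated minimax rate without ever identifying what it erases. All proofs are in Appendix A.

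## 3 Quotient release by under-regularized probes

The editor has two modes, specified by a weight $\rho(Y)$. In *posterior mode*, $\rho\equiv1$. In *odds mode*, $\rho(Y)=\mathbf 1\{Y=K\}$. Write $\bar\rho(x):=\mathbb E[\rho(Y)\mid X=x]$ and assume $\bar\rho\ge1/\Lambda$. In posterior mode this always holds, with $\Lambda=1$. The targets are
$$f_y:=\eta_y/\bar\rho\in[0,\Lambda],\qquad y\in[r].$$
In both modes $f=(f_y)_y$ is a function of $\eta$, and $\eta$ is a Lipschitz function of $f$.

Fix a feature map $\Phi$ into a separable Hilbert space $\mathcal H$ with $\|\Phi(x)\|\le1$, and write $h(x):=\langle h,\Phi(x)\rangle$. Let $\mathrm{clip}$ be the projection onto $[-1,\Lambda+1]$. The parameters are an integer $k\geq 1$ and a step size $\gamma$.

**Training.** Take $rk$ disjoint blocks of $m:=\lfloor n/(rk)\rfloor$ examples, and assign $k$ blocks to each class $y\in[r]$. On a block assigned to $y$, start from $h_0=0$ and run
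$$h_t=h_{t-1}+\gamma\big(\mathbf 1\{Y_t=y\}-\rho(Y_t)\,\mathrm{clip}\,h_{t-1}(X_t)\big)\Phi(X_t),\qquad \widehat f:=\frac1m\sum_{t=0}^{m-1}\mathrm{clip}\,h_t. \tag{1}$$

**Release.** Given $x$, flip one independent coin per block, with heads probability $q(\widehat f(x))$, where
$$q(v):=\frac14+\frac{v+1}{2\Lambda+4}\in\Big[\frac14,\frac34\Big].$$
If $H_y$ is the number of heads for class $y$, release $Z:=(\lfloor H_y/\sqrt k\rfloor)_{y\in[r]}$.

Let $Z^*$ be the ideal release, in which every coin for class $y$ has probability $q(f_y(x))$. Its conditional law depends on $x$ only through $\eta(x)$. Write $\|\cdot\|_P$ for the norm of $L^2(P_X)$.

**Theorem 3** (Oracle inequality for quotient release)**.** *There are $c_0,C>0$, depending only on $K$ and $\Lambda$, with the following property. Let $n\ge2$, $m\ge1$ and $T\ge1$. Set $D:=k\log n+T$, $\gamma:=c_0k/D$ and*
$$\varepsilon^2:=\max_{y\in[r]}\ \inf_{h\in\mathcal H}\Big\{k\|f_y-h\|_P^2+(1+\|h\|^2)\frac Dm\Big\}.$$
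*Then $\mathrm{Loss}(Z)\le C(1+\varepsilon^2)/k$. Moreover, for any family of at most $e^T$ tests $\psi(x,z)\in[0,1]$ that does not depend on $S$,*
$$\mathbb E_S\max_\psi\big|\mathbb E[\psi(X,Z)\mid S]-\mathbb E\,\psi(X,Z^*)\big|\le C\varepsilon. \tag{2}$$
*In particular, with $T=\log L+(\sqrt k+1)^r$, the expected maximal excess leakage over any list of $L$ attributes is at most $C\varepsilon$.*

The tests may depend on the unknown population, and the learner never sees them. For fixed $k$ and $T$, the penalty in $\varepsilon^2$ is of order $\|h\|^2\log n/n$. Up to the logarithm, this is the penalty of *noiseless* regression. Label noise is still present in each $\widehat f$, but a fixed test barely detects it.

Odds mode is what handles softmax posteriors. The odds satisfy the linear equation
$$\mathbb E\big[\mathbf 1\{Y=y\}-\mathbf 1\{Y=K\}f_y(X)\mid X\big]=0,$$
and $e^{\langle w,x\rangle}$ is a linear function of exponential-kernel features. The odds generate the same quotient as the posterior. We therefore never have to pass noisy estimates through the nonlinear link, which would create bias.

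## 4 Lower bounds and nonparametric posteriors

An editor need not estimate anything, so estimation lower bounds do not apply to it directly. We use *ladders* instead. A ladder has anchor points whose posteriors rise in small steps. Between two consecutive anchors lies a mover, whose posterior equals that of one of them.

To preserve the task, the release must change along the ladder. To avoid leakage, it must treat each mover like the matching anchor. If the sample says too little about which anchor matches, these requirements conflict. Different arrangements of ladders give all the terms of Theorem 1, and also Theorem 2.

The same argument applies beyond linear probes. Let $\mathcal P^\beta_d$ contain the laws with $K=2$, an arbitrary marginal on $[0,1]^d$, and $\eta_1$ in the unit ball of the Hölder space $C^\beta([0,1]^d)$.

**Theorem 4** (Erasure at the interpolation rate)**.** *Let $d>2\beta>0$. There are $c,C,\delta_0>0$, depending only on $\beta$ and $d$, such that for $n^{-2\beta/(2\beta+d)}\le\delta\le\delta_0$,*
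$$c\,\delta^{-1/2}(n\delta)^{-\beta/d}\ \le\ \mathcal R(\mathcal P^\beta_d;n,\delta,1)\ \le\ C\,\delta^{-1/2}(n\delta)^{-\beta/d}\log n .$$

At a fixed budget the exponent is $\beta/d$, as for recovering a function from exact values. The exponent for estimating the posterior is $\beta/(2\beta+d)$ [Stone, 1982]. At the other end of the range, a budget equal to the optimal squared estimation error forces constant excess leakage.

## 5 Discussion

These results separate two meanings of erasure. Protecting attributes that exist independently of the training noise, as in a held-out audit, is comparatively cheap. Protecting against attributes constructed from the fitted editor is, in the softmax model, as expensive as estimation. The step size moves between these regimes: at a fixed budget, Theorem 3 uses $\gamma\asymp1/\log(nL)$.

Several restrictions matter.

- Theorems 1 and 2 assume a well-specified softmax. Under misspecification, Theorem 3 adds an approximation error.
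- The upper-bound constants grow exponentially with $B$, and we have not optimized their dependence on $K$. We make no empirical claims.
- The editor releases a randomized finite summary, rather than the embedding with a few directions deleted. The guarantee covers one release per example.
- Information carried by the posterior itself, including a predictive spurious feature, is part of the benchmark and is not removed.

We do not know whether the factor $\log n$ in Theorem 1 is necessary, or how much annotations help when $\delta\to0$.

## 6 Related work

Besides Xiang and Zhou [2026], the closest formulation is least-privilege learning. Stadler et al. [2024] show, for strictly positive posteriors, that a useful representation must leak more than the *label* does about some attribute. Our benchmark is the *posterior*, which is attainable in the population, and we study the cost of sampling. Kaleem [2026] proves finite-sample lower bounds for linear erasers trained on attribute labels in a Gaussian model. Liu et al. [2019] bound calibration gaps for unobserved groups by the square root of excess risk. That is a different criterion, but the dependence parallels our case $L=\infty$. Inequality (2) resembles outcome indistinguishability [Dwork et al., 2021], with tests that are hidden from the learner.

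It is classical that undersmoothing gives fast rates for linear functionals [Goldstein and Messer, 1992]. Bickel and Ritov [2003] study one estimator serving many functionals, and its conflict with optimal estimation. Yu and Szepesvári [2012] obtain root-$n$ rates for reweighted means when the regression function lies in a reproducing kernel Hilbert space. These works are the source of our intuition about bias. Leakage additionally depends on the whole conditional law of the release, and its lower bounds must cover editors that are not estimators.

The construction borrows several tools. Splitting averaged stochastic gradient descent into bias and noise follows Bach and Moulines [2013]. The potential argument for a monotone link follows Kakade et al. [2011]. Least-squares fitting of ratios appears in Kanamori et al. [2009], and kernel linearization of a link in Shalev-Shwartz et al. [2011]. Simulating coins without knowing their probabilities is the theme of Keane and O'Brien [1994]. The ladder argument combines Assouad's method [Tsybakov, 2009] with a discrete Cramér–Rao argument, in the spirit of Derumigny and Schmidt-Hieber [2023].

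## 7 Conclusion

For bounded features with a bounded softmax posterior, at a fixed task budget, labels alone bring the leakage of a prespecified attribute to within $O(\sqrt{\log n/n})$ of that of the posterior quotient. The rate does not depend on the dimension or distribution of the features. Up to the logarithm, it cannot be improved even by annotating the attribute.

## A Additional theory and proofs

### A.1 Conventions and standard facts

Constants $c,C$ may change from line to line. They depend only on the parameters named in the statement being proved. Pointwise claims hold for $P_X$-almost every $x$. We use three standard facts.

**(F1)** [Freedman, 1975]. If martingale differences satisfy $|d_s|\le b$ and $\sum_s\mathbb E[d_s^2\mid\text{past}]\le v$, then
$$\mathbb P\Big(\Big|\sum_s d_s\Big|\ge1\Big)\le2\exp\Big(-\frac1{2v+2b/3}\Big).$$

**(F2)** Two vectors of independent coins, with probabilities $q_j,q_j'\in[1/4,3/4]$, are at total variation distance at most $C(\sum_j(q_j-q_j')^2)^{1/2}$. This follows from additivity of the Kullback–Leibler divergence and Pinsker's inequality.

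**(F3)** If $W$ is a sum of $k-1$ such coins, then $\mathrm{TV}(W,W+1)\le C/\sqrt k$. Indeed, the law of $W$ is log-concave and hence unimodal, so this distance equals its largest atom. By Fourier inversion, that atom is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\tfrac38(1-\cos\theta)\big)^{(k-1)/2}\,d\theta\le C/\sqrt k.$$

### A.2 Separating the noise in one run

**Lemma 5** (Noise separation)**.** *Let $n\ge\max\{m,2\}$ and $0<\gamma\le c_0/\log n$, with $c_0=c_0(\Lambda)$ sufficiently small. The output of (1) with target $f=f_y$ can be written $\widehat f=f+\zeta+R$, where:*

1. *For every $h\in\mathcal H$, $\ \mathbb E\|R\|_P^2\le C\big(\|f-h\|_P^2+\|h\|^2/(\gamma m)+n^{-4}\big)$.*
2. *$\mathbb E\zeta(x)=0$, $\ \mathbb E\zeta(x)^2\le C\gamma$, and $\mathbb E(|\zeta(x)|-1)_+^2\le Cn^{-4}$.*
3. *For each fixed $\varphi\in L^2(P_X)$, $\langle\varphi,\zeta\rangle_P$ is a sum of at most $m$ martingale differences. Each is bounded by $C\|\varphi\|_P\sqrt{\gamma/m}$ and has conditional variance at most $C\|\varphi\|_P^2/m^2$.*

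*Proof.* Let $\nu:=\bar\rho\,P_X$, so that $P_X/\Lambda\le\nu\le P_X$. Let $V:\mathcal H\to L^2(\nu)$ send $h$ to $h(\cdot)$, and put $\Sigma:=V^*V$. Then $\|V\|\le1$. We may assume $\gamma\le1/2$.

Centering the increment in (1) gives
$$h_t=h_{t-1}+\gamma V^*(f-\mathrm{clip}\,h_{t-1})+\xi_t,$$
where the $\xi_t$ are martingale differences. The scalar residual in (1) is at most $\Lambda+2$ in absolute value. Hence, for fixed $v\in\mathcal H$,
$$|\langle v,\xi_t\rangle|\le C\gamma\|v\|,\qquad \mathbb E[\langle v,\xi_t\rangle^2\mid\text{past}]\le C\gamma^2\langle v,\Sigma v\rangle. \tag{3}$$
Define
$$\zeta_t:=\sum_{s=1}^t(I-\gamma\Sigma)^{t-s}\xi_s,\qquad R_t:=\mathrm{clip}\,h_t-\zeta_t-f.$$
Let $\zeta$ and $R$ be their averages over $0\le t<m$. Then $\widehat f=f+\zeta+R$.

*Part 2.* Apply (3) with $v=(I-\gamma\Sigma)^{t-s}\Phi(x)$. For $\lambda\in[0,1]$ we have $\sum_{i\ge0}\gamma\lambda(1-\gamma\lambda)^{2i}\le1$. Thus $\zeta_t(x)$ is a sum of martingale differences bounded by $C\gamma$, with total conditional variance at most $C\gamma$. By (F1) and the choice of $c_0$,
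$$\mathbb P(|\zeta_t(x)|>1)\le2e^{-c/\gamma}\le2n^{-6}. \tag{4}$$
Deterministically, $|\zeta_t(x)|+|h_t(x)|\le Cn$. The three claims therefore hold for each $\zeta_t$, and pass to $\zeta$ by linearity and convexity.

*Part 1.* Put $u_t:=h_t-\zeta_t$. Since $\zeta_{t+1}=\zeta_t-\gamma\Sigma\zeta_t+\xi_{t+1}$, the martingale terms cancel:
$$u_{t+1}=u_t-\gamma V^*R_t,\qquad u_0=0.$$
Pointwise, $u_t-f-R_t=h_t-\mathrm{clip}\,h_t$. If $|\zeta_t(x)|\le1$, then $f(x)+\zeta_t(x)$ lies in the clipping interval, so $R_t(h_t-\mathrm{clip}\,h_t)\ge0$ at $x$. Otherwise this product is at least $-Cn^2$. Using also $R_t(f-h)\ge-\frac14R_t^2-(f-h)^2$, we obtain
$$R_t(u_t-h)\ge\tfrac34R_t^2-(f-h)^2-Cn^2\mathbf 1\{|\zeta_t|>1\}.$$
Insert this into
$$\|u_{t+1}-h\|^2\le\|u_t-h\|^2-2\gamma\int R_t(u_t-h)\,d\nu+\gamma^2\int R_t^2\,d\nu .$$
Take expectations, use (4) and $\gamma\le1/2$, and sum over $t$:
$$\gamma\sum_{t<m}\mathbb E\int R_t^2\,d\nu\le\|h\|^2+2\gamma m\big(\|f-h\|_P^2+Cn^{-4}\big).$$
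Jensen's inequality and $P_X\le\Lambda\nu$ give the claim.

*Part 3.* Let $\varphi':=\varphi/\bar\rho$, so that $\|\varphi'\|^2_{L^2(\nu)}\le\Lambda\|\varphi\|_P^2$. Let $G_s:=\sum_{i=0}^{m-1-s}(I-\gamma\Sigma)^i$. Then
$$\langle\varphi,\zeta\rangle_P=\sum_{s=1}^{m-1}\langle v_s,\xi_s\rangle,\qquad v_s:=G_sV^*\varphi'/m .$$
At a spectral value $\lambda$ of $\Sigma$, the operator $G_s$ takes a value in $[0,\min\{m,1/(\gamma\lambda)\}]$. Hence $\|G_sV^*\|^2\le m/\gamma$ and $\|VG_sV^*\|\le1/\gamma$. It follows that
$$\|v_s\|\le\frac{C\|\varphi\|_P}{\sqrt{\gamma m}},\qquad \langle v_s,\Sigma v_s\rangle\le\frac{C\|\varphi\|_P^2}{\gamma^2m^2}.$$
Now apply (3). □

### A.3 Proof of Theorem 3

Number the blocks $j=1,\dots,rk$, and let $y(j)$ be the class of block $j$. Since $\gamma\le c_0/\log n$, Lemma 5 gives $\widehat f_j=f_{y(j)}+\zeta_j+R_j$. We have $1/(\gamma m)=D/(c_0km)$ and $\varepsilon^2/k\ge(\log n)/n$, so
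$$\mathbb E\|R_j\|_P^2\le C\varepsilon^2/k. \tag{5}$$

*Task loss.* Estimate $f_y(X)$ by $q^{-1}(Z_y/\sqrt k)$, with $q$ extended affinely to $\mathbb R$. The error has four parts:

- rounding, of size $O(k^{-1/2})$;
- coin noise, of variance $O(1/k)$;
- an average of $k$ independent centered terms $\zeta_j(X)$, of mean square $O(\gamma/k)$;
- an average of the $R_j(X)$, of mean square $O(\varepsilon^2/k)$ by (5).

Project the estimate onto $[0,\Lambda]^r$ and apply the Lipschitz map from $f$ to $\eta$. This proves $\mathrm{Loss}(Z)\le C(1+\varepsilon^2)/k$.

*Removing the residuals.* Let $\widetilde f_j:=\mathrm{clip}(f_{y(j)}+\zeta_j)$, and let $\widetilde Z$ be the release built from these functions. Since $\widehat f_j$ lies in the clipping interval, $|\widehat f_j-\widetilde f_j|\le|R_j|$. By (F2), replacing $Z$ with $\widetilde Z$ changes the conditional expectation of every test by at most $C(\sum_j\|R_j\|_P^2)^{1/2}$. By (5), this has mean at most $C\varepsilon$.

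*Replacing the coins one at a time.* Fix $\psi$. In hybrid $j$, the first $j$ coins use $\widetilde f$ and the others use $f$. The expectation of $\psi$ is affine in each coin probability. Telescoping therefore gives
$$\mathbb E[\psi(X,\widetilde Z)\mid S]-\mathbb E\,\psi(X,Z^*)=\sum_j\langle\varphi_j,\widetilde f_j-f_{y(j)}\rangle_P .$$
Here $(2\Lambda+4)\varphi_j(x)$ is the change in the expectation of $\psi$, given $X=x$, when coin $j$ of hybrid $j$ is switched from tails to heads. The function $\varphi_j$ depends only on blocks before $j$. Applying (F3) to the other coins of class $y(j)$ gives $|\varphi_j|\le C/\sqrt k$.

Next, $|\widetilde f_j-f_{y(j)}-\zeta_j|\le(|\zeta_j|-1)_+$. By Lemma 5(2), the sum above differs from
$$W_\psi:=\sum_j\langle\varphi_j,\zeta_j\rangle_P$$
by an error whose maximum over $\psi$ has mean at most $C\sqrt k\,n^{-2}\le C\varepsilon$.

*Concentration.* Reveal the examples block by block, and apply Lemma 5(3) conditionally on the earlier blocks. This writes $W_\psi$ as a sum of at most $rkm$ martingale differences. Each is bounded by $C\sqrt{\gamma/(km)}\le C/\sqrt{Dm}$ and has conditional variance at most $C/(km^2)$.

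Take $\lambda:=\sqrt{Dm}$. Since $e^u\le1+u+Cu^2$ for bounded $u$,
$$\mathbb E\,e^{\pm\lambda W_\psi}\le e^{C\lambda^2/m}=e^{CD}.$$
Therefore
$$\mathbb E\max_\psi|W_\psi|\le\frac{\log(2e^T)+CD}{\lambda}\le C\sqrt{D/m}\le C\varepsilon,$$
which proves (2).

*Leakage.* For each listed attribute $E$ and each decision rule $\pi$, use the test $\psi(x,z):=\mathbb P(E=\pi(z)\mid X=x)$. The release takes at most $(\sqrt k+1)^r$ values, so there are at most $e^T$ such tests. By (2), the maximum over the list of $|\mathrm{Leak}_E(Z)-\mathrm{Leak}_E(Z^*)|$ has mean at most $C\varepsilon$. Finally, $Z^*$ is generated from $\eta(X)$ and independent randomness, so $\mathrm{Leak}_E(Z^*)\le\mathrm{Leak}_E(\eta(X))$. □

### A.4 Ladders

Fix $\kappa\ge1$ and a step $0<\sigma\le\sqrt\delta$. Put $A:=96\kappa^2$ and $M:=\lceil A\sqrt\delta/\sigma\rceil$, so that
$$A\sqrt\delta\le\sigma M\le(A+1)\sqrt\delta. \tag{6}$$

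A *system of $J$ ladders* consists of distinct anchors $a_{j,l}$, $0\le l\le M$, and movers $b_{j,l}$, $0\le l<M$, for $j\in[J]$. The feature $X$ is uniform on these $N:=J(2M+1)$ points. Ladder $j$ has probability vectors $\Gamma_j(0),\dots,\Gamma_j(M)$, with all entries at least $1/\kappa$, such that
$$\sigma|l-l'|/\kappa\le|\Gamma_j(l)-\Gamma_j(l')|\le\kappa\sigma|l-l'| .$$
The system is *stacked* if $\Gamma_j$ does not depend on $j$. It is *spread* if $|\Gamma_j(l)-\Gamma_{j'}(l')|\ge\sigma M/\kappa$ whenever $j\ne j'$.

For $\omega\in\{0,1\}^{J\times M}$, let $P_\omega$ be the law with posterior
$$\eta_\omega(a_{j,l})=\Gamma_j(l),\qquad \eta_\omega(b_{j,l})=\Gamma_j(l+\omega_{j,l}).$$
Call $\omega$ *rigid* if $\omega_{j,l}=\omega_j$ does not depend on $l$.

**Lemma 6** (Ladder bounds)**.** *There are $A'\ge1$ and $c,c'\in(0,1/2]$, depending only on $\kappa$, such that the following hold.*

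1. *Suppose the system is stacked, $\mathcal P$ contains every $P_\omega$, and $N\ge A'n\delta$. Then $\mathcal R(\mathcal P;n,\delta,1)\ge c\sigma/\sqrt\delta$.*
2. *Suppose $\mathcal P$ contains $P_\omega$ for every rigid $\omega$, and $n\sigma^2\le c'J$. Then $\mathcal R(\mathcal P;n,\delta,L)\ge c\sigma/\sqrt\delta$, with $L=1$ if the system is spread and $L=2^{J-1}$ if it is stacked.*
3. *In the stacked case of part 2, if also $n\le c'JM^2$, then the same bound holds for $\mathcal R^{\rm ann}$.*

*Proof.* Fix a learner that meets the budget.

*Step 1: the release changes along the ladders.* Let $\eta_0$ be the posterior for $\omega=0$, and put $\widehat\eta(z):=\mathbb E[\eta_0(X)\mid Z=z,S]$. This function is determined by $Q_S$ and the uniform law of $X$, so its definition does not involve $\omega$. Comparing it with the predictor $\mathbb E[\eta_\omega(X)\mid Z,S]$ shows that, for every $\omega$ under consideration,
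$$\big(\mathbb E_\omega|\widehat\eta(Z)-\eta_0(X)|^2\big)^{1/2}\le\sqrt\delta+\kappa\sigma\le2\kappa\sqrt\delta .$$

Round $\widehat\eta(z)$ to a nearest vector $\Gamma_{\hat\jmath}(\hat l)$. Set $\psi_j(z):=\hat l/M$ in the stacked case, and $\psi_j(z):=(\hat l/M)\mathbf 1\{\hat\jmath=j\}$ in the spread case. Define
$$u_j(x):=\int\psi_j(z)\,Q_S(dz\mid x)\in[0,1].$$
When $X=a_{j,l}$, we have $|\psi_j(Z)-l/M|\le2\kappa|\widehat\eta(Z)-\eta_0(X)|/(\sigma M)$. Using (6) and $N\le3JM$,
$$\frac1{JM}\sum_{j,l}\mathbb E_\omega|u_j(a_{j,l})-l/M|\le\frac{12\kappa^2}A=\frac18 .$$

Let $\chi(l):=\min\{l+1,M-l\}/M\in[0,1]$ for $-1\le l\le M$, and put
$$\Delta_j:=\sum_{l=0}^{M-1}\chi(l)\big(u_j(a_{j,l+1})-u_j(a_{j,l})\big)=\sum_{l=0}^M\big(\chi(l-1)-\chi(l)\big)u_j(a_{j,l}).$$
The coefficients in the last sum are at most $1/M$ in absolute value, so $|\Delta_j|\le2$. Substituting $l/M$ for $u_j(a_{j,l})$ gives the value $\sum_l\chi(l)/M\ge1/4$. Hence
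$$\frac1J\sum_j\mathbb E_\omega\Delta_j\ge\frac18. \tag{7}$$

*Step 2: attributes hidden from the posterior.* For coefficients $\alpha_{j,l}\in[-1,1]$, define
$$g:=\frac14\sum_{j,l}\alpha_{j,l}\big(\mathbf 1_{b_{j,l}}-\mathbf 1_{a_{j,l+\omega_{j,l}}}\big).$$
Each anchor appears at most twice, so $|g|\le1/2$. Let $E\in\{\pm1\}$ have mean $g(X)$ given $(X,Y)$. The function $g$ sums to zero on each level set of $\eta_\omega$, so $\mathrm{Leak}_E(\eta_\omega(X))=1/2$.

Take any $\psi(z)\in[-1,1]$, possibly depending on $S$, and let $u(x):=\int\psi(z)\,Q_S(dz\mid x)$. The auditor that guesses $+1$ with probability $(1+\psi(Z))/2$ shows that
$$\mathrm{Leak}_E(Z)-\frac12\ge\frac1{8N}\sum_{j,l}\alpha_{j,l}\big(u(b_{j,l})-u(a_{j,l+\omega_{j,l}})\big). \tag{8}$$
In each case below we make the expected sum at least $J/32$. This suffices, because $J/(256N)\ge c\sigma/\sqrt\delta$ by (6).

*Step 3: part 1.* All the $u_j$ equal one function $u$. Put $\bar u_\omega:=\mathbb E_\omega u$ and
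$$e_{j,l}(\omega):=\big|\bar u_\omega(b_{j,l})-\bar u_\omega(a_{j,l+\omega_{j,l}})\big| .$$
Choose $\alpha_{j,l}$ to be the sign of the difference inside the absolute value. These signs do not depend on $S$. The sum in (8) then has mean $\sum_{j,l}e_{j,l}(\omega)$.

Let $\omega'$ be $\omega$ with entry $(j,l)$ flipped. The two sample laws have Kullback–Leibler divergence at most $\kappa^3\sigma^2n/N$. Their total variation distance is therefore at most $\tau:=C\sigma\sqrt{n/N}$, and $|\bar u_\omega-\bar u_{\omega'}|\le\tau$ pointwise. The mover $b_{j,l}$ matches one neighbouring anchor under $\omega$ and the other under $\omega'$, so
$$|\bar u_\omega(a_{j,l+1})-\bar u_\omega(a_{j,l})|\le e_{j,l}(\omega)+e_{j,l}(\omega')+2\tau .$$
Sum over $l$, and average over $j$ and uniform $\omega$. By (7),
$$\frac18\le\frac2J\operatorname*{avg}_\omega\sum_{j,l}e_{j,l}(\omega)+2M\tau .$$
By (6), $M\tau\le C\sqrt{n\delta/N}\le1/32$ when $A'$ is large. Thus some $\omega$ has $\sum_{j,l}e_{j,l}(\omega)\ge J/32$.

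*Step 4: part 2.* Restrict to rigid $\omega$. For a function $u$ and $v\in\{0,1\}$, put
$$I_j(u,v):=\sum_{l=0}^{M-1}\chi(l)\big(u(b_{j,l})-u(a_{j,l+v})\big).$$
Then $I_j(u_j,0)-I_j(u_j,1)=\Delta_j$.

Fix all coordinates except $\omega_j$, and let $\mathbb P_0,\mathbb P_1$ be the two sample laws. Their total variation distance is $\tau\le C\sigma\sqrt{n/J}$, which is at most $1/32$ when $c'$ is small. Since $|\Delta_j|\le2$,
$$\mathbb E_0|I_j(u_j,0)|+\mathbb E_1|I_j(u_j,1)|\ge\int|\Delta_j|\,d(\mathbb P_0\wedge\mathbb P_1)\ge\frac{\mathbb E_0\Delta_j+\mathbb E_1\Delta_j}2-2\tau .$$
Averaging and using (7) gives
$$\operatorname*{avg}_\omega\ \mathbb E_\omega\sum_j|I_j(u_j,\omega_j)|\ge J/32. \tag{9}$$

Let $E_+$ be the attribute with $\alpha_{j,l}=\chi(l)$. For $s\in\{\pm1\}^J$, let $E_s:=s_{j(X)}E_+$, where $j(X)$ is the ladder containing $X$. Then $E_s$ has coefficients $s_j\chi(l)$.

In the stacked case, maximizing the sum in (8) over $s$ gives $\sum_j|I_j(u_j,\omega_j)|$. The attributes $E_s$ and $E_{-s}$ have equal leakage, so a list of length $2^{J-1}$ suffices. Now (9) gives the claim.

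In the spread case, fix $s$. The $\psi_j$ have disjoint supports, so the auditor may use $\sum_j\pm\psi_j$, with signs chosen after seeing $S$. The sum in (8) then becomes
$$\sum_j\Big|\sum_is_iI_i(u_j,\omega_i)\Big|.$$
The label-only sample does not depend on $s$. By Jensen's inequality, the average of this expression over uniform $s$ is at least $\sum_j|I_j(u_j,\omega_j)|$. By (9), some fixed pair $(s,\omega)$ gives the claim.

*Step 5: part 3.* Given $X$, all the $E_s$ are functions of $E_+$. Flipping $\omega_j$ changes the conditional mean of $E_+$ only on the anchors of ladder $j$, and by at most $1/(4M)$. Since $|g|\le1/2$, the annotated sample laws satisfy
$$\tau\le C(\sigma+1/M)\sqrt{n/J}\le1/32$$
when $c'$ is small. Step 1 and the stacked case of Step 4 now apply without change. □

### A.5 Proofs of Theorems 1 and 2

*Upper bounds.* Use odds mode with $\Lambda=Ke^B$ and
$$\Phi(x):=e^{-B/2}\bigoplus_{i\ge0}\sqrt{B^i/i!}\ x^{\otimes i}.$$
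Its kernel is $e^{B(\langle x,x'\rangle-1)}$. Thus $\|\Phi(x)\|\le1$, and (1) can be computed from kernel evaluations. The vector
$$h:=e^{B/2}\bigoplus_{i\ge0}\frac{w_y^{\otimes i}}{\sqrt{B^i\,i!}}$$
satisfies $h(x)=f_y(x)$ and $\|h\|^2\le e^{2B}$.

For finite $L$, apply Theorem 3 with $k=\lceil C_1/\delta\rceil$, where $C_1$ is large. It gives
$$\varepsilon^2\le C\,\frac{\delta^{-1}\log n+\delta^{-r/2}+\log L}{n\delta}.$$
If the fraction is below a small constant, then $m\ge1$, $\varepsilon\le1$, and the budget is met. Otherwise the identity editor already has excess leakage at most a constant times the square root of the fraction.

For the cap $\sqrt n$, run (1) once per class on the whole sample, with $\gamma=c_0/\sqrt n$. Lemma 5 gives $\mathbb E\|\widehat f_y-f_y\|_P^2\le Cn^{-1/2}$. Use this one estimate for all $k$ coins of class $y$. By (F2), every test differs from its ideal value by at most $C\sqrt k\sum_y\|\widehat f_y-f_y\|_P$. The expected excess leakage over all attributes is therefore at most $C\delta^{-1/2}n^{-1/4}$.

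The decoder of Section A.3 shows that this editor has loss at most $C(1/k+n^{-1/2})$. This meets the budget when $\delta\sqrt n$ exceeds a large constant. Otherwise the identity editor again suffices.

*Embedding the ladders.* Let $\mu(\theta)$ be the probability vector with log-odds $\theta\in\mathbb R^r$ against class $K$. On the unit ball, $\mu$ is bi-Lipschitz and its entries are bounded below. This fixes $\kappa=\kappa(K)$. Choose $\delta_0$ so that (6) gives $\sigma M\le1/4$. Set
$$\Gamma_j(l):=\mu(\theta_j+\sigma le_1),\qquad|\theta_j|\le1/4.$$
Taking all $\theta_j=0$ gives a stacked system. Taking them $2\sigma M$-separated gives a spread system. By (6), the latter is possible for $J\le c\delta^{-r/2}$, and we decrease $\delta_0$ so that $c\delta^{-r/2}\ge1$.

Place each of $a_{j,l}$ and $b_{j,l}$ at $\theta_j+\sigma le_1+v/2$, where the *tag* $v$ comes from an orthonormal family orthogonal to $\mathbb R^r$. These points have norm at most one. Put $w_y:=e_y$ for $2\le y\le r$. Let $w_1$ be $e_1$ plus $2\sigma$ times the sum of the distinct tags of the movers with $\omega_{j,l}=1$. We use two taggings.

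- If every point has its own tag, this realizes every $P_\omega$, with $\|w_1\|^2\le1+4\sigma^2N$.
- If each ladder has one tag for its movers and another for its anchors, this realizes every rigid $P_\omega$, with $\|w_1\|^2\le1+4\sigma^2J$.

*The term $\delta^{-1}$.* Let $N_0:=A'n\delta\geq 1$ and $\sigma:=1/(2\sqrt{N_0})$. Then $\sigma\le\sqrt\delta$, because $n\delta^2\ge1$. By (6), $2M+1\le N_0$ when $\delta_0$ is small. Taking $J:=\lceil N_0/(2M+1)\rceil$ gives $N_0\le N\le2N_0$. The first tagging then has $\|w_1\|^2\le3\le B^2$. Lemma 6(1) yields
$$\mathcal R\ge c\sqrt{\delta^{-1}/(n\delta)}.$$

*The other terms.* For $J\le\sqrt n$, put $\sigma:=\sqrt{c'J/n}$. Then $\sigma\le\sqrt\delta$, and the second tagging has $\|w_1\|^2\le3$. Lemma 6(2) yields $\mathcal R\ge c\sqrt{J/(n\delta)}$ for each of the following:

- a spread system with $J=\lfloor\min\{\sqrt n,\ c\delta^{-r/2}\}\rfloor$;
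- a stacked system with $J=\lfloor\min\{\sqrt n,\ 1+\log_2L\}\rfloor$.

Since $\mathcal R$ is nondecreasing in $L$, the largest of the three lower bounds proves Theorem 1.

*Annotations.* Use the last stacked system, now with $\sigma:=\sqrt{c'\delta J/n}$. The earlier conditions still hold, and (6) gives $M^2\ge n/(c'J)$. Lemma 6(3) yields $\mathcal R^{\rm ann}\ge c\sqrt{J/n}$. Comparison with the upper bound of Theorem 1 gives the claims about the ratio. □

### A.6 Proof of Theorem 4

*Upper bound.* Use posterior mode with $k=\lceil C_1/\delta\rceil$. We may assume that the claimed upper bound is below a small constant, since otherwise the identity editor suffices. In particular, $m\ge1$.

Let $l_*:=\lceil(\log_2m)/d\rceil$. For $0\le l\le l_*$, let $\Phi_l(x)$ have one block of coordinates for each dyadic cube of side $2^{-l}$. The block of the cube containing $x$ lists the monomials of degree less than $\beta$ in that cube's rescaled coordinates. All other blocks are zero. Normalize by a constant so that $\|\Phi_l\|\le1$, and set $\Phi:=(l_*+1)^{-1/2}\bigoplus_l\Phi_l$.

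Let $p_l$ be the piecewise Taylor approximation of $\eta_1$ at level $l$, with $p_{-1}:=0$. Then $|\eta_1-p_l|\le C2^{-\beta l}$. On each level-$l$ cube, $p_l-p_{l-1}$ is a polynomial bounded by $C2^{-\beta l}$, so its rescaled coefficients are $O(2^{-\beta l})$. Thus $p_{l_*}$ is represented by some $h\in\mathcal H$ with
$$\|\eta_1-h\|_P\le Cm^{-\beta/d},\qquad \|h\|^2\le C(l_*+1)\sum_{l\le l_*}2^{(d-2\beta)l}\le Cm^{1-2\beta/d}\log n .$$
Here $D\le Ck\log n$, so $\varepsilon\le C\sqrt k\,m^{-\beta/d}\log n$. Since $m\asymp n\delta$, Theorem 3 gives both the budget and the leakage bound.

*Lower bound.* Use a stacked system with $\Gamma(l):=(1/4+\sigma l,\ 3/4-\sigma l)$ and $\kappa=4$. Put $N_0:=A'n\delta\geq 1$ and $\sigma:=c_1N_0^{-\beta/d}$, with $c_1$ small. The assumed lower bound on $\delta$ gives $\sigma\le\sqrt\delta$. For small $\delta_0$, (6) gives $\sigma M\le1/4$ and $2M+1\le N_0$. Choose $J$ so that $N_0\le N\le2N_0$.

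It remains to place the points in $[0,1]^d$. Number them $i=0,\dots,N-1$, listing all $a_{j,0}$, then all $b_{j,0}$, then all $a_{j,1}$, and so on. For every $\omega$, the value of $\eta_1$ required at point $i$ is within $\sigma$ of $1/4+\sigma i/(2J)$.

Let $p:=\lceil N^{1/d}\rceil$. Give point $i$ the first coordinate $i/N$. For its other coordinates, use element number $i\bmod p^{d-1}$ of the grid $\{0,1/p,\dots,(p-1)/p\}^{d-1}$. Two points with the same grid element differ in their first coordinate by at least $p^{d-1}/N\ge1/p$. All points are therefore $1/p$-separated.

The affine function $1/4+\sigma(M+\frac12)x_1$ equals $1/4+\sigma i/(2J)$ at point $i$. Correct it to the required values by disjoint smooth bumps of radius $1/(3p)$ and height at most $\sigma$. The resulting function has Hölder norm at most $1/4+C\sigma M+C\sigma p^\beta$. For sufficiently small $c_1$ and $\delta_0$, this is at most one and the function takes values in $[0,1]$.

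Hence every $P_\omega$ belongs to $\mathcal P_d^\beta$. Lemma 6(1) gives $\mathcal R\ge c\sigma/\sqrt\delta\ge c\,\delta^{-1/2}(n\delta)^{-\beta/d}$. □
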